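# The mixing time of Particle-MALA: sharp dimension exponents and a variant that attains $D^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corenflos and Finke (2024) designed gradient-informed conditional sequential Monte Carlo (CSMC) algorithms to scale like CSMC in the time horizon $T$ and like MALA in the state dimension $D$. We determine how far this succeeds. For smooth models satisfying a logarithmic Sobolev inequality, and for any number of particles, we prove warm-start mixing times of order $D$ for Particle-RWM, Particle-aMALA and Particle-MALA, and of order $D^{1/2}$ for Particle-aMALA+, up to factors polylogarithmic in $T$ and $D$. These exponents are sharp for every step size, already in a linear-Gaussian model. In that model, neither Particle-MALA nor Particle-mGRAD improves on the random-walk exponent. We then show that splitting the gradient evenly between the two stages of the proposal gives an exact sampler, *Particle-sMALA*, with sharp exponent $1/3$ under a third-derivative condition. For sufficiently smooth strongly log-concave models, we also obtain the exponents $1/2$ and $1/3$ from a cold start, still with polylogarithmic dependence on $T$.

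## 1 Introduction

### 1.1 Feynman–Kac models

We consider smoothing distributions of paths $x=x_{1:T}\in(\mathbb R^D)^T$,
$$\pi(x)\propto\prod_{t=1}^TQ_t(x_{t-1:t})=e^{-U(x)},\qquad U=\sum_{t=1}^TU_t,\qquad U_t=-\log Q_t .$$
In a state-space model, $Q_t$ is the transition density times the observation density. Terms with time indices outside $[T]=\{1,\dots,T\}$ are dropped. We regard $\nabla U_t$ as a vector in $\mathbb R^{TD}$, write $\nabla_s$ for the gradient in $x_s$, and put $[N]_0=[N]\cup\{0\}$.

The mixing time of a $\pi$-invariant kernel $P$ from an initial law $\nu$ is
$$t_{\rm mix}(\nu,\varepsilon)=\min\{k:\|\nu P^k-\pi\|_{\rm TV}\le\varepsilon\}.$$

### 1.2 Sampling the latent states

**Classical MCMC methods.** MALA on the whole path needs order $(TD)^{1/3}$ iterations for regular product targets (Roberts and Rosenthal, 1998). Its worst-case warm-start mixing time over well-conditioned log-concave targets is of order $(TD)^{1/2}$, up to logarithms (Wu et al., 2022). Blockwise updates can exploit the time structure. They are analysed under log-concavity by Tong et al. (2020) and Ascolani et al. (2024).

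**CSMC methods.** CSMC with backward sampling (Andrieu et al., 2010; Whiteley, 2010) mixes in $O(\log T)$ iterations for strongly mixing models, if the number of proposals $N$ is large enough (Karjalainen et al., 2023). In general, however, $N$ must be exponential in $D$ (Finke and Thiery, 2023).

**Existing combinations.** Finke and Thiery (2023) removed this exponential cost with random-walk proposals (Particle-RWM). They derived limiting acceptance rates for models with independent, identically distributed coordinates. They proved stability in $T$ for models that also factorise over time, and conjectured that this factorisation is unnecessary.

Corenflos and Finke (2024), henceforth CF, added gradient and prior information to the proposals. They proved invariance, used step size $D^{-1/3}$ in their scaling experiment, and left the scaling analysis open. We know of no earlier mixing bound for these algorithms that is polynomial in $D$ and polylogarithmic in $T$.

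### 1.3 Contributions

- **Upper bounds.** Theorem 1 gives such bounds for every $N\ge1$, without convexity, strong mixing or product structure. Its Particle-RWM case gives the scaling conjectured by Finke and Thiery, up to logarithms, for our class of models.
- **Cold starts.** Theorem 2 shows that the dependence on $T$ is not hidden in a warm start.
- **Lower bounds.** Theorem 3 matches the exponents. It also shows that no algorithm in the main text of CF attains the exponent $1/3$, however it is tuned.
- **Particle-sMALA.** Section 3 gives an algorithm that does attain it, at the cost of one extra gradient of $U$ per iteration.

**Table 1.** Mixing times up to logarithmic factors, with model constants fixed.

| Method | Order $r$ | Lower bound | Warm start | Cold start |
|---|---|---|---|---|
| Particle-RWM, -aMALA, -MALA | 1 | $D$ | $D$ | |
| Particle-aGRAD(+), -mGRAD | 1 | $D$ | | |
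| Particle-aMALA+ | 2 | $D^{1/2}$ | $D^{1/2}$ | $D^{1/2}$ |
| Twisted Particle-aGRAD(+) | 2 | $D^{1/2}$ | | |
| *Particle-sMALA* | 3 | $D^{1/3}$ | $D^{1/3}$ | $D^{1/3}$ (with Algorithm 3) |

The main tool is a contraction of relative entropy for one CSMC sweep, uniform in $T$ and $N$. The theorems are proved in the appendix.

## 2 Existing methodology

### 2.1 CSMC with product proposals

Let $\lambda=\bigotimes_t\lambda_t$ be a product law and let $g_t(x_{t-2:t})$ be log-weights. Write $x^{(n)}_{t-2:t}$ for particle $x_t^n$ preceded by its grandparent and parent.

**Algorithm 1 (sweep).** Given $x$:

1. For $t=1,\dots,T$:
   - set $x_t^0=x_t$ and $a_{t-1}^0=0$;
   - for $n\in[N]$, draw $x_t^n\sim\lambda_t$, and draw a parent $a_{t-1}^n\in[N]_0$ with probabilities proportional to $w_{t-1}^{0:N}$;
   - for $n\in[N]_0$, set $w_t^n=\exp g_t(x^{(n)}_{t-2:t})$.
2. Draw $i\in[N]$ with probability proportional to $w_T^i$. Set $l_T=i$ with probability $1\wedge\big(\sum_{n\ne0}w_T^n/\sum_{n\ne i}w_T^n\big)$, and $l_T=0$ otherwise.
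3. For $t=T-1,\dots,1$, draw $l_t=i\in[N]_0$ with probability proportional to the backward weight
$$w_t^i\exp\big[g_{t+1}(x^{(i)}_{t-1:t},x_{t+1}^{l_{t+1}})+g_{t+2}(x_t^i,x_{t+1}^{l_{t+1}},x_{t+2}^{l_{t+2}})\big].$$
4. Return $\tilde x=(x_t^{l_t})_{t\in[T]}$.

The sweep leaves the law proportional to $\lambda\exp\sum_tg_t$ invariant (see CF, Appendix D.1). Fixing the reference at index $0$ does not change the law of the output.

### 2.2 Particle-RWM and the Particle-MALA family

Let $h=\delta/2$, where $\delta$ is the step size of CF. Each algorithm draws
$$u\sim\mathrm N(x-h\Phi(x),hI)\tag{1}$$
and then performs one sweep with $\lambda_u=\mathrm N(u,hI)$. Put
$$\phi_t=\nabla_tU_t,\qquad R_t=|\nabla U_t|^2+2\nabla U_{t-1}\cdot\nabla U_t,\qquad\text{so that}\quad\sum_tR_t=|\nabla U|^2 .$$

- **Particle-RWM:** $\Phi=0$ and $g_t=-U_t$.
- **Particle-aMALA:** $\Phi=(\phi_t)_t$ and $g_t=-U_t+(x_t-u_t)\cdot\phi_t-\frac h2|\phi_t|^2$.
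- **Particle-aMALA+:** $\Phi=\nabla U$ and $g_t=-U_t+(x-u)\cdot\nabla U_t-\frac h2R_t$.

Let $\Pi$ be the law of $(x,u)$ when $x\sim\pi$. In each case the conditional law of $x$ given $u$ is
$$\mu_u\propto\lambda_u\exp\sum_tg_t(\,\cdot\,;u).\tag{2}$$

**Particle-MALA** generates particles as Particle-aMALA does. With $z=x^{(n)}_{t-1:t}$ and $\bar x_t$ the mean of $x_t^{0:N}$, its weights are
$$\log w_t^n=-U_t(z)+(x_t^n-\bar x_t)\cdot\phi_t(z)-\tfrac{Nh}{2(N+1)}|\phi_t(z)|^2,\tag{3}$$
and its backward weights are $w_t^iQ_{t+1}(x_t^i,x_{t+1}^{l_{t+1}})$. It is $\pi$-invariant (CF, Proposition 2).

The aGRAD and mGRAD variants (CF, Section 4) enter only our lower bounds. Appendix E recalls what we need about them.

## 3 A symmetric particle extension of MALA

### 3.1 Particle-sMALA

**Algorithm 2 (Particle-sMALA).** Given $x$, draw $u\sim\mathrm N(x-\frac h2\nabla U(x),hI)$. Perform one sweep with
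$$\lambda_u=\mathrm N\big(u-\tfrac h2\nabla U(u),hI\big),$$
$$g_t(x;u)=-U_t(x)+\tfrac12(x-u)\cdot[\nabla U_t(x)+\nabla U_t(u)]-\tfrac h8R_t(x).$$

**Proposition 1 (validity of Particle-sMALA).** *Algorithm 2 leaves $\pi$ invariant.*

*Proof.* Take $\Phi=\frac12\nabla U$ in (1). Expanding the squares shows that $\log[\Pi(x,u)/\lambda_u(x)]-\sum_tg_t(x;u)$ does not depend on $x$. Hence (2) holds, and the sweep preserves $\mu_u$. ∎

For cold starts we use the following burn-in step, which discards the reference path once $u$ is drawn.

**Algorithm 3 (restarted Particle-sMALA).** Given $x$, draw $u$ as in Algorithm 2. Replace $x$ by a draw from $\lambda_u$, and perform $m$ sweeps with this $u$.

### 3.2 Relationship with other methods

The order $r$ in Table 1 has a quadrature interpretation. Apart from its squared-gradient term and a constant, $g_t$ is the error of a rule for integrating $\nabla U_t$ from $u$ to $x$.

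- Particle-RWM uses no gradient, and the filter gradient omits $\nabla_{t-1}U_t$. Both leave a first-order error.
- Particle-aMALA+ uses an endpoint rule, with a second-order error.
- Particle-sMALA uses the trapezoidal rule, with a third-order error.

Lemma B.1 shows that these errors fluctuate on the scale $h^{r/2}\sqrt D$. This permits $h\approx D^{-1/r}$.

For $T=1$, Algorithm 2 is a Langevin instance of the two-stage multiple proposal of Tjelmeland (2004); see Glatt-Holtz et al. (2026) for recent work on such proposals. Gradient-informed proposals for auxiliary CSMC also appear in Corenflos and Särkkä (2023).

With $\Phi=0$, exact sampling from $\mu_u$ gives the proximal sampler (Lee et al., 2021). We use its entropy analysis by Chen et al. (2022). We also use the idea of Fan et al. (2023) of controlling a Taylor remainder by Gaussian concentration.

## 4 Mixing times

### 4.1 Assumptions

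Let $0<\alpha\le L$ and $\kappa=L/\alpha$. The following conditions are understood for all $t$.

- **A1.** $U_t\in C^2$, $\|\nabla^2U_t\|_{\rm op}\le L$ and $\pi(|\nabla U_t|^2)\le LD$.
- **A2.** $\mathrm{KL}(\rho\|\pi)\le\frac1{2\alpha}\rho\big(|\nabla\log(\rho/\pi)|^2\big)$ for all smooth densities $\rho$.
- **A3.** $U_t\in C^3$ and $\|\nabla^2U_t(x)-\nabla^2U_t(y)\|_F\le L^{3/2}|x-y|$.
- **A4.** $\nabla^2U\succeq\alpha I$, and the minimiser $x^*$ of $U$ satisfies $|\nabla U_t(x^*)|^2\le LD$.
- **A5.** $U_t\in C^4$ and $|\Delta_I^2U_t|\le L^2D$ for $I\subseteq\{t-1,t\}$, where $\Delta_I$ is the Laplacian in $x_I$.

A4 implies A2 by the Bakry–Émery criterion. A3 is the condition of Chen, Gatmiry and Jiang (2023).

The bounds on derivatives of orders two to four hold with dimension-free $L$ for well-conditioned linear-Gaussian dynamics and log-likelihoods $\sum_jf_j(b_j\cdot x_t)$. It suffices that the $f_j$ have bounded derivatives of those orders and that the matrix $(b_j)_j$ has bounded operator norm. No sparsity within a state is needed.

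### 4.2 Upper bounds

Below, $C_0$ is a sufficiently large universal constant, $N,T,D\ge1$ are arbitrary, and $\varepsilon\in(0,1)$.

**Theorem 1 (warm start).** *Assume A1 and A2. Consider one of the following:*

- *Particle-RWM, Particle-aMALA or Particle-MALA, with $r=1$;*
- *Particle-aMALA+, with $r=2$;*
- *Particle-sMALA, with $r=3$, assuming also A3.*

*Let $\nu\le M\pi$, $\ell\ge C_0\log(2\kappa DTNM/\varepsilon)$ and $h=L^{-1}[\ell^6(D+\kappa)]^{-1/r}$. Then*
$$t_{\rm mix}(\nu,\varepsilon)\le\big\lceil\kappa\ell\,[\ell^6(D+\kappa)]^{1/r}\big\rceil .$$

A Gaussian initialisation typically has $M$ exponential in $TD$, so it needs a separate argument.

**Theorem 2 (cold start).** *Assume A1, A3 and A4. Let $\nu=\mathrm N(x^*,(2L)^{-1}I)$, $\ell\ge C_0\log(2\kappa DTN/\varepsilon)$, and*
$$h=L^{-1}[(\kappa\ell)^{16}D]^{-1/r},\qquad K=\big\lceil\kappa\ell\,[(\kappa\ell)^{16}D]^{1/r}\big\rceil .$$

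1. *If $r=2$ and A5 holds, then Particle-aMALA+ satisfies $t_{\rm mix}(\nu,\varepsilon)\le K$.*
2. *If $r=3$, then $K$ iterations of Algorithm 3 from $\nu$, with $m=\lceil\ell\rceil$, give a law within $\varepsilon$ of $\pi$ in total variation.*

For fixed $N$ and $\kappa$, Part 2 uses $TD^{1/3}\,\mathrm{polylog}(TD/\varepsilon)$ evaluations of individual factors $U_t$ and their gradients. One can then continue with the invariant Algorithm 2.

### 4.3 Lower bounds

Take the toy model of CF, Figure 1, with $x_0=0$ and zero observations:
$$U_t(x)=\tfrac12|x_t-x_{t-1}|^2+\tfrac12|x_t|^2 .\tag{4}$$
It satisfies A1–A5 with $\alpha=1$ and $L=7$. Let $\nu=\pi(\,\cdot\mid x_{1,1}>0)$, where $x_{1,1}$ is the first coordinate of $x_1$. Then $\nu\le2\pi$.

**Theorem 3 (sharpness).** *There are universal $c,C>0$ such that, in model (4), the following hold for all $T\ge2$, $D,N\ge1$, $h>0$ and every algorithm of order $r$ in Table 1.*

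1. *In stationarity, $\mathbb P(\tilde x_1\ne x_1)\le CN\exp\{-cD(h\wedge1)^r\}$.*
2. *$t_{\rm mix}(\nu,\tfrac14)\ge c\,[D/\log(2ND)]^{1/r}$.*

In particular, polynomially many particles cannot change the exponents. The proof uses only the time-one proposal, invariance and symmetry between coordinates. It therefore also covers other valid resampling and selection rules, such as those of Corenflos (2026).

At step size $D^{-1/3}$, the acceptance rate is at most $CNe^{-cD^{2/3}}$ for order one and $CNe^{-cD^{1/3}}$ for order two. This agrees with the decay that CF observed for their filter-gradient methods. It shows that their lookahead methods eventually fail at that step size too.

## 5 Conclusion

### 5.1 Summary

The dimension exponent of MALA and a polylogarithmic dependence on the horizon can be achieved by a single CSMC kernel with two particles. Filter gradients give exponent $1$, smoothing gradients give $1/2$, and evenly split smoothing gradients give $1/3$.

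### 5.2 Limitations

Sharpness refers to the exponent of $D$. We have not optimised the powers of $\kappa$ and $\ell$, and our step sizes decrease polylogarithmically with $T$. Assumption A1 excludes unbounded Hessians, including that of the stochastic volatility model of CF.

The results concern these particular kernels. Other algorithms have smaller dimension exponents for oracle complexity (Chen et al., 2026; OpenAI, 2026).

### 5.3 Extensions

We have not proved the blank entries of Table 1. It would also be useful to find the optimal acceptance rate of Particle-sMALA and a prior-informed version of order three.

## A Entropy contraction of the sweep

Throughout, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are universal.

We compare the sweep with a channel that erases coordinates, in the spirit of Polyanskiy and Wu (2017). We first show that erasure loses entropy. Inequalities of this type are known for spin systems (Caputo and Parisi, 2021). Our proof uses a sequential coupling in the style of Marton (1996).

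**Lemma A.1.** *Let $\mu$ be the law of a finite Markov chain. Suppose that its initial and transition densities $m_j(\cdot|x_{j-1})$, relative to some probability measures, lie in $[e^{-\xi},e^\xi]$ with $\xi\le1/8$. Let $\rho$ have conditional densities $n_j(\cdot|x_{<j})$, and write the chain rule as $\mathrm{KL}(\rho\|\mu)=\sum_jd_j<\infty$. Then the marginals on any index set $S$ satisfy*
$$\mathrm{KL}(\rho_S\|\mu_S)\le\sum_{j\in S}d_j+C\xi\,\mathrm{KL}(\rho\|\mu).$$

*Proof.* Construct $(X,Z)$ sequentially. Given the past, draw $X_j\sim n_j(\cdot|X_{<j})$. If $j\in S$, set $Z_j=X_j$. Otherwise draw $Z_j\sim m_j(\cdot|Z_{j-1})$, maximally coupled with $X_j$. Let $e_j=\mathbb P(X_j\ne Z_j\mid Z_{\le j})$ and $e_0=0$.

For $j\in S$ we have $e_j=0$. For $j\notin S$, the probability of disagreement given $(X_{<j},Z_{\le j})$ is
$$\Big(1-\frac{n_j(Z_j|X_{<j})}{m_j(Z_j|Z_{j-1})}\Big)_+\le\Big(1-\frac{n_j(Z_j|X_{<j})}{m_j(Z_j|X_{j-1})}\Big)_++2\xi\,\mathbf 1\{X_{j-1}\ne Z_{j-1}\},$$
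because $(1-ab)_+\le(1-a)_++(1-b)_+$.

Since $(1-f)_+^2\le2(f\log f-f+1)$, the first term on the right has second moment at most $2e^{2\xi}d_j$. Moreover, $Z_j$ is independent of $X_{<j}$ given $Z_{<j}$. Hence $\|e_j\|_2\le2\sqrt{d_j}+2\xi\|e_{j-1}\|_2$, and
$$\sum_j\mathbb Ee_j^2\le16\sum_jd_j.\tag{5}$$

As $Z_S\sim\rho_S$, data processing and the chain rule give
$$\mathrm{KL}(\rho_S\|\mu_S)\le\mathrm{KL}(\mathrm{Law}(Z)\|\mu)=\sum_{j\in S}\mathbb E\,\mathrm{KL}\big(\bar n_j\,\|\,m_j(\cdot|Z_{j-1})\big),$$
where $\bar n_j=\mathbb E[n_j(\cdot|X_{<j})\mid Z_{<j}]$. Put $\bar m_j=\mathbb E[m_j(\cdot|X_{j-1})\mid Z_{<j}]$. Convexity gives $\mathbb E\,\mathrm{KL}(\bar n_j\|\bar m_j)\le d_j$. Also $|\bar m_j/m_j(\cdot|Z_{j-1})-1|\le3\xi e_{j-1}$.

For densities $a,b,b'$ with $|b/b'-1|\le s\le1/2$, Pinsker's inequality yields
$$\begin{aligned}\mathrm{KL}(a\|b')&=\mathrm{KL}(a\|b)+\mathrm{KL}(b\|b')+\int(a-b)\log\frac b{b'}\\&\le\mathrm{KL}(a\|b)+s^2+2s\sqrt{2\,\mathrm{KL}(a\|b)}.\end{aligned}$$
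So the $j$th summand is at most $d_j+C\xi(d_j+\mathbb Ee_{j-1}^2)$. Now apply (5). ∎

Call a sweep *$\eta$-flat* if the following hold:

- after rescaling by constants, all forward and backward weights lie in $[1-3\eta,1]$;
- $w_t^i$ is a function of $x^{(i)}_{t-2:t}$ and $x_t^{0:N}$;
- the backward weight is a function of these and of $\tilde x_{t+1:t+2}$.

**Lemma A.2.** *For small $\eta$, the output of an $\eta$-flat sweep is a function of $(\omega,x_{S(\omega)})$. Here $\omega$ is independent of $x$, and $\mathbb P(S\cap B=\emptyset)\ge\frac14-C\eta$ for every set $B$ of at most two times.*

*Proof.* Realise each categorical draw by rejection sampling from its own list of independent pairs $(I_j,V_j)$. The index $I_j$ is uniform on the admissible indices and $V_j$ is uniform on $[0,1]$. The draw returns the first $I_j$ whose weight is at least $V_j$.

Cut each list at the first $j$ with $V_j\le1-3\eta$. Call the listed indices *candidates*, and call all but the last *doubtful*. The outcome is determined by the list and the weights of the doubtful candidates. The expected number of doubtful candidates is at most $4\eta$.

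The acceptance ratio in Step 2 is at least $1-4\eta/N$. Realise that decision with a further uniform $V$. Let $\omega$ consist of the lists, $V$ and the fresh particles.

Say that a particle *calls* the doubtful candidates for its parent, and also the doubtful candidates for the parent of each of its parent candidates. The reference has the single, non-doubtful, parent candidate $0$. The lineage $x^{(i)}_{t-2:t}$ and the weight $w_t^i$ are determined by $\omega$, $x_{t-2:t}$ and the weights of the particles called.

A particle makes at most $4\eta+(1+4\eta)4\eta\le12\eta$ calls in expectation. Each call goes back one or two time steps. Successive calls along a chain use lists at disjoint times, which are independent. So the expected number of chains of $m$ calls from a given particle is at most $(12\eta)^m$.

The *roots* are the doubtful candidates in Steps 2 and 3, together with all time-$T$ particles if $V>1-4\eta/N$. They are independent of the parent lists, and there are at most $12\eta$ per time in expectation. Let $S'$ be the union of $\{s-2,s-1,s\}$ over the times $s$ of all particles reachable from a root by zero or more calls. Then
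$$\mathbb P(t\in S')\le\sum_{m\ge0}(2m+3)(12\eta)^{m+1}\le C\eta .$$

Let $S$ consist of $S'$ and the times $t<T$ at which the first candidate for $l_t$ is $0$. If $t\notin S$, then $\tilde x_t$ is a fresh particle determined by $\omega$. By backward induction on $t$, the whole output is determined by $(\omega,x_S)$. The first candidates are independent, and each is nonzero with probability at least $1/2$. This gives the bound. ∎

Suppose that $\mu\propto\lambda\exp\sum_tg_t(x_{t-2:t})$, where each $g_t$ has oscillation at most $\eta$. Changing $x$ on an interval $I$ changes $\sum_tg_t$ by at most $(|I|+2)\eta$. Therefore, conditionally on any set of coordinates outside $I$,
$$\text{the density of }x_I\text{ under }\mu\text{ relative to }\lambda_I\text{ lies in }\big[e^{-(|I|+2)\eta},e^{(|I|+2)\eta}\big].\tag{6}$$

**Proposition A.3.** *There is a universal $\eta_0\in(0,1/32]$ such that, for $\eta\le\eta_0$, every such $\mu$, every $\eta$-flat sweep $\Gamma$ and every $\rho$,*
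$$\mathrm{KL}(\rho\Gamma\|\mu\Gamma)\le\tfrac45\,\mathrm{KL}(\rho\|\mu).$$

*Proof.* By Lemma A.2, convexity and data processing, the left side is at most $\mathbb E\,\mathrm{KL}(\rho_S\|\mu_S)$. Group the times into consecutive pairs. The pairs form a Markov chain under $\mu$, and (6) allows $\xi=4\eta$ in Lemma A.1. Apply that lemma to the set of pairs that meet $S$, and average over $S$. This gives the factor $3/4+C\eta$. ∎

## B Fluctuations of the weights

In Appendices B–D, rescale so that $L=1$ and $\alpha=1/\kappa$. Put $\sigma=\sqrt h$ and $K=\lceil\ell/(\alpha h)\rceil$. Choose
$$(G,\eta)=\begin{cases}\big(\ell\sqrt{D+\kappa},\ \eta_0\big)&\text{for Theorem 1,}\\ \big((\kappa\ell)^4\sqrt D,\ (\kappa\ell)^{-2}\big)&\text{for Theorem 2.}\end{cases}$$
For large $C_0$, both choices satisfy
$$G\ge\sqrt{D\ell},\qquad\eta\le\eta_0,\qquad a:=h^{r/2}G+h\le\eta/\ell.\tag{7}$$

A quantity is *negligible* if it is $O(e^{-c\ell})$, with constants independent of $C_0$. For large $C_0$, it stays negligible after multiplication by a fixed polynomial in $\kappa,D,T,N,M,1/\varepsilon$ and $\ell$. We use this a bounded number of times, and we take $M=1$ for Theorem 2. Both $K$ and $1/h$ are bounded by such polynomials.

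Call $u$ *good* if $\max_t|\nabla U_t(u)|\le G$. Call $x$ *moderate* if $\max_t|\nabla U_t(x)|\le G/2$. A standard Gaussian vector in $\mathbb R^D$ has norm above $\sqrt{D\ell}$ with negligible probability. So, by A1, a moderate $x$ produces a good $u$ except with negligible probability.

We use two facts about a standard Gaussian vector $Z$. The Maurey–Pisier inequality (Pisier, 1986) states that, for locally Lipschitz $f$ and $p\ge2$,
$$\|f(Z)-\mathbb Ef(Z)\|_p\le C\sqrt p\,\|\nabla f(Z)\|_p.\tag{8}$$
For a $C^1$ vector field $F$ with bounded derivative, integration by parts gives
$$\mathbb E(F\cdot Z-\operatorname{div}F)^2\le\mathbb E|F|^2+\mathbb E\|\nabla F\|_F^2.\tag{9}$$

We set Particle-MALA aside until the end of Appendix C. Write $\bar g_t=g_t-\lambda_u(g_t)$.

**Lemma B.1.** *If $u$ is good, then $\|\bar g_t\|_{L^p(\lambda_u)}\lesssim ap$ for all $p\ge2$.*

*Proof.* Restrict all vectors to the times $t-2,t-1,t$. Under $\lambda_u$ we have $x=u+v$, where $v=\sigma Z-b$ and $b$ is deterministic with $|b|\lesssim hG$. Thus $\|v\|_p\lesssim\sigma(G+\sqrt p)$. Also $|\nabla R_t(x)|\lesssim G+|v|$. By (8), it suffices to show that $\sigma\|\nabla_xg_t\|_p\lesssim a\sqrt p$.

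For $r=1$, this follows from $|\nabla_xg_t|\lesssim G+|v|$.

For $r=2$, it follows from $\nabla_xg_t=\nabla^2U_t(x)v-\frac h2\nabla R_t$.

For $r=3$,
$$\nabla_xg_t=\frac12\int_0^1B_s(Z)(\sigma Z-b)\,ds-\frac h8\nabla R_t,\qquad B_s(Z)=\nabla^2U_t(u+v)-\nabla^2U_t(u+sv).$$
Since $\|B_s\|_{\rm op}\le2$, the terms containing $b$ and $\nabla R_t$ contribute $O(h^{3/2}G\sqrt p)$. It remains to prove that $Y=B_s(Z)Z$ satisfies
$$\|Y\|_p\lesssim(\sigma G+1)\sqrt p.\tag{10}$$

By A3, $\|B_s\|_F\le|v|$, and $Z\mapsto B_s(Z)$ is $2\sigma$-Lipschitz in Frobenius norm. The row divergences of $B_s$ form the vector
$$\sigma[\nabla\Delta U_t(u+v)-s\nabla\Delta U_t(u+sv)].$$
Its norm is $O(\sigma\sqrt D)$, because $\Delta U_t$ is $\sqrt{2D}$-Lipschitz. Summing (9) over the rows gives
$$\mathbb E|Y|^2\lesssim\mathbb E|v|^2+hD\lesssim hG^2 .$$
The gradient of $|Y|$ has norm at most $|v|+2\sigma|Z|$. By (8), $\|Y\|_p\lesssim\sigma\sqrt p\,(G+\sqrt p)$, which proves (10) for $p\le G^2$. For $p>G^2\ge D$, use $|Y|\le2|Z|$. ∎

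Let $\hat g_t$ be $\bar g_t$ clipped to $[-\eta/2,\eta/2]$. Define $\hat\mu_u\propto\lambda_u\exp\sum_t\hat g_t$. Let $\Gamma_u$ be the actual sweep and $\hat\Gamma_u$ the clipped sweep. The latter is $\eta$-flat and preserves $\hat\mu_u$. Put
$$A_u=\{x:\hat g_t(x)=\bar g_t(x)\text{ for all }t\}.$$

**Lemma B.2.** *Uniformly over good $u$, the following are negligible:*
$$\lambda_u(\hat g_t\ne\bar g_t),\qquad\|\mu_u-\hat\mu_u\|_{\rm TV},\qquad\sup_{A_u}\Big|\log\frac{d\hat\mu_u}{d\mu_u}\Big|.$$

*Proof.* By Lemma B.1, $\lambda_u(e^{|\bar g_t|/\beta})\le2$ for some $\beta=Ca\le1/3$. With $e_t=|\bar g_t-\hat g_t|$, it follows that
$$\lambda_u(e^{3e_t};\,e_t>0)\le2e^{-\eta/(2\beta)}=:\zeta,$$
which is negligible by (7).

For $t$ in one residue class modulo 3, the windows $\{t-2,t-1,t\}$ are disjoint. By (6), each has conditional density at most 2 under $\hat\mu_u$, given the earlier ones. Hölder's inequality over the three classes gives $\hat\mu_u(\exp\sum_te_t)\le(1+2\zeta)^T$. Also $\hat\mu_u(A_u^c)\le2T\zeta$. Hence
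$$\Xi:=\hat\mu_u\Big(\exp\sum_t(\bar g_t-\hat g_t)\Big)\in\big[1-2T\zeta,\ (1+2\zeta)^T\big].$$
Since $d\hat\mu_u/d\mu_u=\Xi$ on $A_u$, the claims follow. ∎

## C Proof of Theorem 1

Call an iteration *regular* if $u$ is good and, for every $t$, $\hat g_t=\bar g_t$ on all triples $(x_{t-2}^i,x_{t-1}^j,x_t^n)$ of particles. In a regular iteration the actual and clipped sweeps coincide, and $x,\tilde x\in A_u$.

**Lemma C.1.** *Suppose that $\mathrm{KL}(\nu\|\pi)\le\ell TD$ and that the first $K$ iterations from $\nu$ are all regular except with negligible probability. Then $\|\nu P^K-\pi\|_{\rm TV}\le\varepsilon$.*

*Proof.* We need two preliminary inequalities. First, if $\rho\ge(1-p)\rho'$ for probability measures $\rho,\rho'$, then
$$(1-p)\,\mathrm{KL}(\rho'\|\mu)\le\mathrm{KL}(\rho\|\mu)+2\sqrt p.\tag{11}$$
Indeed, $\rho$ is a two-component mixture, and mixing lowers the average relative entropy by at most the binary entropy of $p$.

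Second, let $J$ be the law of $(x,u)$ when $x\sim\rho$. Marking $u$-marginals by a superscript, we have
$$\mathrm{KL}(J^u\|\Pi^u)\le\frac{\mathrm{KL}(\rho\|\pi)}{1+\alpha h/4}.\tag{12}$$
To see this, note that $x\mapsto x-h\Phi(x)$ is 2-Lipschitz. So the image of $\pi$ satisfies A2 with constant $\alpha'=\alpha/4$. After convolution with $\mathrm N(0,sI)$, the constant is $\alpha'/(1+\alpha's)$. When both laws follow this heat flow, their relative entropy has derivative equal to minus half their relative Fisher information. Integration over $[0,h]$ gives (12), as in Chen et al. (2022).

Now consider one iteration from $\rho$ that is irregular with probability at most $p$, where $p$ is negligible. Put $H=\mathrm{KL}(\rho\|\pi)=\mathrm{KL}(J\|\Pi)$ and $\hat\Pi(dx,du)=\Pi^u(du)\hat\mu_u(dx)$. Let $\Gamma$ and $\hat\Gamma$ act on pairs $(x,u)$, keeping $u$ fixed. Below, $\epsilon$ denotes negligible terms.

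Let $J_1$ be $J$ conditioned on $\{u\text{ good},\,x\in A_u\}$. By (11), (12) and Lemma B.2,
$$(1-p)\,\mathrm{KL}(J_1\|\hat\Pi)\le H+\epsilon,\qquad(1-p)\,\mathrm{KL}(J_1^u\|\Pi^u)\le\frac H{1+\alpha h/4}+\epsilon .$$
The chain rule and Proposition A.3, applied for each $u$, give
$$\mathrm{KL}(J_1\hat\Gamma\|\hat\Pi\hat\Gamma)\le\tfrac45\,\mathrm{KL}(J_1\|\hat\Pi)+\tfrac15\,\mathrm{KL}(J_1^u\|\Pi^u).$$

Let $J_2$ be the law of $(\tilde x,u)$ given regularity. Then $J_1\hat\Gamma\ge(1-p)J_2$. Since $\hat\Pi\hat\Gamma=\hat\Pi$ and $\Pi\Gamma=\Pi$, Lemma B.2 shows that
$$\log\frac{d(\hat\Pi\hat\Gamma)}{d(\Pi\Gamma)}\le\epsilon\qquad J_2\text{-almost surely}.\tag{13}$$
Apply (11) again, then (13), and discard $u$. The first marginal of $\Pi\Gamma$ is $\pi$. So the law $\rho'$ of $\tilde x$ given regularity satisfies
$$(1-p)^2\,\mathrm{KL}(\rho'\|\pi)\le(1-\alpha h/25)H+\epsilon.\tag{14}$$

Let $\nu_k$ be the law after $k$ iterations, given that all of them are regular. The next iteration is then irregular with negligible probability. Iterating (14) gives
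$$\mathrm{KL}(\nu_K\|\pi)\le e^{-\alpha hK/50}\,\ell TD+K\epsilon,$$
which is negligible. Pinsker's inequality and removal of the conditioning complete the proof. ∎

*Proof of Theorem 1.* We have $\mathrm{KL}(\nu\|\pi)\le\log M\le\ell$, and $\nu P^k\le M\pi$ for all $k$. So it suffices to show that one iteration from $\pi$ is irregular with negligible probability.

The function $|\nabla U_t|$ is 1-Lipschitz and has mean at most $\sqrt D$. By A2 and Herbst's concentration inequality,
$$\pi\big(|\nabla U_t|>\sqrt D+\sqrt{2\kappa\ell}\big)\le e^{-\ell}.$$
Thus $x$ is moderate and $u$ is good, except with negligible probability.

Given a good $u$, Lemma B.2 lets us replace the law $\mu_u$ of the reference by $\hat\mu_u$. By (6), every triple of particles then has density at most 2 relative to $\lambda_u$. Lemma B.2 and a union bound over at most $T(N+1)^3$ triples prove the claim.

It remains to treat Particle-MALA. It shares $\Pi$, $\hat\Pi$ and $A_u$ with Particle-aMALA, but its sweep $\Gamma_u$ need not preserve $\mu_u$. Define $\hat\Gamma_u$ by clipping both
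$$\log w_t^n+U_t(u)\qquad\text{and}\qquad U_t(x_{t-1}^i,x_t^n)-U_t(u)$$
to $[-\eta/2,\eta/2]$, using the latter in the backward weights. This sweep is $\eta$-flat.

The Gaussian noises that generate $u$ and the particles are independent of $x$. In stationarity, except with negligible probability, $x$ is moderate, each noise block has norm at most $G$, and its inner products with the blocks of $\nabla U_t(x)$ are at most $G\sqrt\ell$ in absolute value. Taylor expansion about $x$ in (3) then bounds both displayed quantities by
$$O(\sigma G\sqrt\ell+hG^2)=O(\ell^{-3/2}).$$
So no clipping occurs, and $\tau=\|\Pi\Gamma-\hat\Pi\hat\Gamma\|_{\rm TV}$ is negligible.

The set $B$ on which the density of $\hat\Pi\hat\Gamma$ exceeds $1+\sqrt\tau$ times that of $\Pi\Gamma$ satisfies $\Pi\Gamma(B)\le\sqrt\tau$. Add to the definition of regularity that no such clipping occurs and that $(\tilde x,u)\notin B$. Irregularity remains negligible in stationarity, and (13) now holds by definition. That was the only use of conditional invariance in Lemma C.1, so the lemma applies. ∎

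## D Proof of Theorem 2

Take $x^*=0$. Since $\alpha I\preceq\nabla^2U\preceq2I$, we have $\mathrm{KL}(\nu\|\pi)\le\frac{TD}2\log(2\kappa)\le\ell TD$.

**Lemma D.1.** *In the setting of Part 1, an iteration from any moderate $x$ is irregular with negligible probability.*

*Proof.* Write $u=x+b+\sigma Z$, where $b=-h\nabla U(x)$. Restrict vectors to $W=\{t-2,t-1,t\}$, so that $|b|\lesssim hG$.

Consider a triple $z$ that uses fresh particles exactly at the times in $I\subseteq W$. Thus $z_s=u_s+\sigma Z'_s$ for $s\in I$, and $z_s=x_s$ otherwise. Put
$$F_I=g_t(z;u)+U_t(u),\qquad\text{so that}\qquad\bar g_t(z)=F_I-\mathbb E[F_W\mid Z].$$
The gradient of $F_I$ in $(Z,Z')$ has norm $\lesssim\sigma(|z-u|+hG+h|z-x|)$. By (8),
$$\|F_I-\mathbb EF_I\|_p\lesssim hGp .$$

We show that $\mathbb EF_I$ hardly depends on $I$. Integrate by parts in $Z'_I$, and note that $Z_{W\setminus I}$ is independent of $z$. This gives
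$$\mathbb EF_I=\mathbb EU_t(u)+\mathbb E\big[-U_t+h\Delta_IU_t-b_{W\setminus I}\cdot\nabla U_t-\tfrac h2R_t\big](z).$$
The vector $z$ has the time-one law of the diffusion started at $x$ with generator $\mathcal L=b_I\cdot\nabla+h\Delta_I$.

By A1, A3 and A5, the functions $\mathcal L(h\Delta_IU_t)$ and $\mathcal L(b_{I'}\cdot\nabla U_t)$, for $I'\subseteq W$, are uniformly $O(h^2G^2)$. Here we use $|\nabla\Delta_IU_t|\lesssim\sqrt D$. Similarly, $h|\mathcal LR_t(y)|\lesssim h^2G(G+|y-x|)$.

Apply Dynkin's formula twice to $U_t$ and once to the other terms. The terms $h\Delta_IU_t(x)$ cancel, and
$$\mathbb EF_I=\mathbb EU_t(u)-\big[U_t+b\cdot\nabla U_t+\tfrac h2R_t\big](x)+O(h^2G^2).$$
The main term does not depend on $I$. With conditional Jensen, it follows that $\|\bar g_t(z)\|_p\lesssim hGp$. By (7), $|\bar g_t(z)|>\eta/2$ has negligible probability. A union bound over triples completes the proof. ∎

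For Part 2, the *ideal chain* draws $u$ as in Algorithm 2 and then draws $\tilde x\sim\mu_u$.

**Lemma D.2.** *Started from $\nu$, both Particle-aMALA+ in Part 1 and the ideal chain in Part 2 stay moderate for $K$ iterations, except with negligible probability.*

*Proof. Step 1: increments.* Our parameters satisfy $\sigma G\ge1$ and $\sigma\le(\kappa\ell)^{-8/3}$. Fix a moderate $x$. Let $\hat\xi$ be the increment $\tilde x-x$ obtained by using $\hat\Gamma_u$ in Part 1, or $\hat\mu_u$ in Part 2. By Lemmas D.1 and B.2, it can be coupled to equal the actual increment except with negligible probability.

We claim that, for constants $p_s\in[1/2,1]$,
$$|\mathbb E\hat\xi_s+p_sh\nabla_sU(x)|\lesssim\eta hG.\tag{15}$$
We use the bound $|\mathbb E[fZ]|\le\|f\|_2$ for scalar $f$ and standard Gaussian $Z$.

In Part 1, take $p_s=N/(N+1)$ for $s<T$, and $p_T=1$. Given $u$ and the particles, each $n\in[N]$ is selected at time $s$ with probability $(1+O(\eta))p_s/N$. The error in (15) is therefore $O(\eta hG+\eta\sigma)$.

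In Part 2, take $p_s=1$. By (6), the new state at time $s$ has conditional mean $u_s-\frac h2\nabla_sU(u)+O(\eta\sigma)$. Also $\mathbb E|\nabla_sU(u)-\nabla_sU(x)|\lesssim\sigma G\le\eta G$.

Since $\sigma\le hG$, (15) follows in both cases.

In both cases $\|\hat\xi_s\|_2\lesssim hG+\sigma\sqrt D$, and $\max_s|\hat\xi_s|\le\eta\sigma G$ except with negligible probability. Replace the increment by zero when this last bound fails. By Cauchy–Schwarz, (15) still holds. It suffices to prove the lemma for the chain with these bounded increments.

*Step 2: local norms.* Fix $t$, let $\omega_s=e^{-|s-t|/\sqrt\kappa}$, and define
$$Y_t(x)^2=\sum_s\omega_s|x_s|^2/p_s,\qquad\Omega=\sum_s\omega_s/p_s\le6\sqrt\kappa .$$
Write $\nabla U(x)=\bar Hx$, where $\bar H=\int_0^1\nabla^2U(\theta x)\,d\theta\succeq\alpha I$. This matrix is block tridiagonal, with off-diagonal blocks of norm at most 1.

In the variables $\sqrt{\omega_s}\,x_s$, the form $\sum_s\omega_sx_s\cdot(\bar Hx)_s$ has matrix $\bar H$ with its off-diagonal blocks multiplied by $\cosh(1/(2\sqrt\kappa))$. Since $2[\cosh(1/(2\sqrt\kappa))-1]\le\alpha/2$,
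$$\sum_s\omega_s\,x_s\cdot\nabla_sU(x)\ge\frac\alpha2\sum_s\omega_s|x_s|^2\ge\frac\alpha4Y_t^2 .$$
With (15), the next value $Y_t'$ from a moderate $x$ satisfies
$$\mathbb E(Y_t')^2-Y_t^2\le-\tfrac12\alpha hY_t^2+C\sqrt\Omega\,\eta hG\,Y_t+\Omega\eta^2hG^2 .$$
Put $y=G/20$. If $Y_t\ge y$, the right side is at most $-\alpha hY_t^2/4$, because $\eta=(\kappa\ell)^{-2}$. Concavity of the square root then gives $\mathbb EY_t'-Y_t\le-\alpha hy/8$. In all cases,
$$|Y_t'-Y_t|\le B:=\sqrt\Omega\,\eta\sigma G\le y .$$

*Step 3: confinement.* We use an exponential drift argument (Hajek, 1982). Initially $\max_tY_t\le y$, except with negligible probability. Work on that event, and stop the chain when $\max_tY_t\ge3y$. Before stopping, it is moderate, since $|\nabla U_t(x)|\le\sqrt D+2Y_t\le G/2$.

Let $\gamma=\alpha hy/(4B^2)$. If $Y_t\ge y$, Hoeffding's lemma gives $\mathbb Ee^{\gamma Y_t'}\le e^{\gamma Y_t}$. Otherwise $Y_t'\le2y$. After $K$ steps, the stopped chain therefore satisfies $\mathbb Ee^{\gamma Y_t}\le(K+1)e^{2\gamma y}$, and so
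$$\mathbb P(Y_t\ge3y)\le(K+1)e^{-\gamma y}.$$
Finally, $\gamma y=\alpha/(1600\,\Omega\eta^2)\ge\ell$. A union bound over $t$ completes the proof. ∎

*Proof of Theorem 2.* Part 1 follows from Lemmas D.1, D.2 and C.1.

For Part 2, fix a good $u$. The starting draw and all fresh particles in Algorithm 3 are independent draws from the factors of $\lambda_u$. By Lemma B.2 and a union bound over $T(mN+1)^3$ triples, all $m$ sweeps equal the clipped sweeps except with negligible probability. Proposition A.3 gives
$$\mathrm{KL}(\lambda_u\hat\Gamma_u^m\|\hat\mu_u)\le(4/5)^m\eta T .$$
So the output is within negligible total variation distance of $\mu_u$.

By Lemma D.2, Algorithm 3 can thus be coupled with the ideal chain for $K$ iterations, with negligible probability of failure. By (12) and data processing, the ideal chain then has relative entropy at most $(1+\alpha h/4)^{-K}\ell TD$ with respect to $\pi$. This is negligible, and Pinsker's inequality completes the proof. ∎

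## E Proof of Theorem 3

Under (4), the $D$ coordinate paths are independent $\mathrm N(0,H^{-1})$ vectors in $\mathbb R^T$. Here $H=H_0+I$, the prior precision satisfies $0\prec H_0\preceq4I$, and $H_{11}=3$. Successive Schur complements give $v:=(H^{-1})_{11}\in[1/3,2/5]$.

In the one-coordinate calculations below, $x,u\in\mathbb R^T$, and $y$ is a proposal at time 1.

*Part 1, orders one and three.* Let $m=\mathbb Ey^2-v$.

- For Particle-RWM, $y=x_1+\sqrt{2h}\,Z$, so $m=2h$.
- For Particle-aMALA and Particle-MALA, $y=(1-2h)x_1+\sqrt{2h}\,Z$. So $m=2h(1-2v)+4h^2v\ge2h/5$.
- For Particle-aGRAD(+) and Particle-mGRAD, $u_1\sim\mathrm N((1-h)x_1,h)$ and $y\sim\mathrm N\big(\frac{u_1}{1+h},\frac h{1+h}\big)$. So $m=h(2+h-4v)/(1+h)^2\ge(h\wedge1)/5$.
- For Particle-sMALA, let $A=I-hH/2$. The proposed path has covariance $H^{-1}+\frac{h^2}4(H+AHA)$, so $m\ge3h^2/4$.

Let $\tau^2=\mathbb E(y-x_1)^2\,\mathbb E(y+x_1)^2$. We always have $m\le\tau\le4v+2m$, and $\tau^2\lesssim h$ when $h\le1$. Hence $m^2/\tau^2\ge c(h\wedge1)^r$.

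Return to $D$ coordinates and let $\psi^n=|x_1^n|^2-|x_1|^2$ for $n\in[N]$. This is a sum of $D$ independent copies of $(y-x_1)(y+x_1)$. Each has mean $m$ and sub-exponential norm $O(\tau)$. The Bernstein and Cauchy–Schwarz inequalities give
$$\mathbb E(mD/2-\psi^n)_+\lesssim\tau\sqrt D\,e^{-cDm^2/\tau^2}.$$
Invariance of $\pi$ implies
$$0=\mathbb E[\psi^{l_1};\,l_1\ne0]\ge\frac{mD}2\,\mathbb P(l_1\ne0)-\sum_{n=1}^N\mathbb E(mD/2-\psi^n)_+ .$$
This proves the claim if $Dm^2/\tau^2\ge1$. Otherwise the claim is trivial.

*Part 1, order two.* These algorithms preserve the joint law of $(x,u)$ (CF, Appendix D.1). They propose $y\sim\mathrm N(\beta(u),\gamma)$ for a linear function $\beta$.

For Particle-aMALA+, $\beta(u)=u_1$ and $\gamma=h$. Also $x_1-u_1=h(Hx)_1-\sqrt h\,Z_1$, which has variance $h(1+3h)$.

For twisted Particle-aGRAD(+), $u=(1-h)x+\sqrt h\,Z$. With $A=(I+hH_0)^{-1}$, we have $\beta(u)=(Au)_1$ and $\gamma=hA_{11}$. The vector $x-Au=A(hHx-\sqrt h\,Z)$ has covariance $hA+h^2A^2$. Moreover $(A^2)_{11}/A_{11}\ge A_{11}\ge(1+2h)^{-1}$.

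In both cases $\operatorname{Var}(x_1-\beta(u))\ge(1+e)\gamma$, where $e=(h\wedge1)/3$. In $D$ coordinates, put $q=D\gamma(1+e/2)$. Since $(\tilde x,u)$ and $(x,u)$ have the same law, chi-squared tail bounds give
$$\mathbb P(l_1\ne0)\le\mathbb P\big(|x_1-\beta(u)|^2\le q\big)+N\,\mathbb P\big(|x_1^1-\beta(u)|^2>q\big)\le(N+1)\exp(-cDe^2).$$

*Part 2.* Put $h_*=[C_1\log(2ND)/D]^{1/r}$ with $C_1$ large. Let $k\le c_1/h_*$ with $c_1$ small. We show that
$$\nu P^k(x_{1,1}\le0)\le1/5,\tag{16}$$
which suffices because $\pi(x_{1,1}\le0)=1/2$. If $h_*>1$, then $k=0$ and (16) holds. So assume $h_*\le1$.

If $h\ge h_*$, Part 1 bounds the stationary probability that $x_1$ moves by $1/D$. Since $\nu\le2\pi$, the left side of (16) is at most $2k/D\le2c_1$.

Suppose that $h<h_*$. For each algorithm, the proposals above have the form
$$x_1^n=x_1+b(x)+sZ^n,\qquad\pi(|b|^2)\lesssim h^2D,\qquad s^2\lesssim h .$$
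The $Z^n$ are standard Gaussian vectors, independent of $x$ but possibly correlated with each other. Let $\xi=\tilde x_1-x_1$. Gaussian maximal inequalities, applied to $|Z^n|$ and to the projections of $Z^n$ on a fixed direction, give
$$\mathbb E|\xi|^2\lesssim h(D+\log2N),\qquad|\mathbb E[\xi\mid x]|\le|b(x)|+s\sqrt{2\log(N+1)} .$$

Let $x[k]$ be the stationary chain. Split its displacement into a martingale and a sum of conditional means. Since $\log2N\le Dh_*$,
$$\|x_1[k]-x_1[0]\|_2\lesssim\sqrt D\,\big(\sqrt{kh_*}+kh_*\big)\lesssim\sqrt{c_1D}.$$
The coordinates are exchangeable, so $\mathbb E(x_{1,1}[k]-x_{1,1}[0])^2\le Cc_1$. For every $\theta>0$, it follows that
$$\nu P^k(x_{1,1}\le0)\le2\pi(0<x_{1,1}<\theta)+2Cc_1/\theta^2 .$$
Choosing first $\theta$ and then $c_1$ small proves (16). ∎
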